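# Resummed Neumann corrections and the exact range of regression adjustment in randomized experiments

Claude

*Autonomous unpublished manuscript*

## Abstract

Regression adjustment in a completely randomized experiment aims at the precision of an oracle who knows the population least-squares fit. Song (2025) introduced degree-$d$ Neumann corrections and stated that they attain this precision with up to $n^{(d+2)/(d+3)}$ covariates. We find the sharp limit on when any estimator can attain it.

Let $p$ be the number of covariates, $\kappa\to0$ the maximum leverage, $V$ the outcome variance and $\rho$ the treated fraction. We give an exactly unbiased estimator that is asymptotically normal with the oracle variance when
$$\limsup\ \kappa\log\min\{p,V\}<-\log\max\{\rho,1-\rho\}.$$
Above this constant, there are covariates for which no estimator is uniformly $\sqrt n$-consistent.

We also show that Song's corrections of degree $d\ge2$ can fail once $p$ exceeds $n^{3/4}$. New weights of the same form reach $p=o(n^{(2d+3)/(2d+4)})$ at degree $d$, and $p=o(n/\log n)$ when fully summed. Treatment assignment is the only source of randomness.

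## 1 Introduction

Randomization permits inference on an average treatment effect (ATE) without a model for the outcomes. In the framework of Neyman (1923), the potential outcomes and covariates of $n$ units are fixed numbers, and only the assignment is random. We work in this framework.

The difference in means is unbiased but ignores the covariates. Answering the critique of Freedman (2008), Lin (2013) showed that arm-wise ordinary least squares (OLS) behaves, for fixed $p$, like the difference in means of the population residuals. We call this the *oracle property*. It is valuable because the part of the outcome explained by the covariates drops out, however large that part is.

Two kinds of guarantee are available when $p$ grows. The first restricts only the residuals. It reaches about $n^{2/3}$ covariates in Lei and Ding (2021) and $n^{3/4}$ in Chiang, Matsushita and Otsu (2023), and Song (2025) states it for $n^{(d+2)/(d+3)}$. The second, due to Lu, Yang and Wang (2025), reaches $p=o(n)$ but assumes that the outcome variance is bounded. This leaves open how many covariates can be used when they are strongly predictive.

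### 1.1 Contributions

1. *A barrier at $n^{3/4}$* (Section 2). We give a population satisfying Song's assumptions on which every correction of fixed degree $d\ge2$ has error of order $(p/n)^2$. The range stated for these degrees is therefore incorrect (Proposition 1).

2. *Resummed fixed weights* (Sections 3 and 5). A second Neumann series repairs the weights and raises the exponent from $(d+2)/(d+3)$ to $(2d+3)/(2d+4)$, with no logarithms. The full series needs only $\kappa\log n\to0$, which Song already assumes (Theorem 6).

3. *The sharp range* (Sections 4 and 5). With leave-one-out weights and a Neumann series on the low part of the spectrum, the explained variation enters the error through a factor exponentially small in $1/\kappa$ (Theorem 3). This gives asymptotic normality and valid intervals under the condition in the abstract (Theorem 4). The constant is optimal among all estimators (Theorem 5).

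### 1.2 Related work

The closest results in high dimension are those of Lu, Yang and Wang (2025). They obtain the oracle variance for $p=o(n)$, and normality with a different variance for $p\asymp n$, in both cases assuming $V=O(1)$. Their estimator inverts the Gram matrix of the whole population, as do those of Chang, Middleton and Aronow (2024), Zhao et al. (2024) and Abadie et al. (2025). The variance of such estimators contains leverage-weighted outcomes, a term that can be of order $\kappa V$. We allow $V$ to be exponentially large in $1/\kappa$, and arbitrary when $\kappa\log p$ is below the threshold.

Lu, Shi, Liu and Ding (2025) develop design-based sample splitting for general learners. Splitting, combined with the matrix Chernoff bound (Tropp, 2015), is a natural route to the range $\kappa\log p\to0$. What Theorem 6 adds in that range is that one OLS fit with fixed weights suffices. Theorem 4 extends to designs in which the arm-wise Gram matrix is singular with probability tending to one.

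Several of our devices are borrowed.

- The unbiased leave-one-out average is Mickey's (1959). See also Wu and Gagnon-Bartsch (2018), Sanguiao Sande and Zhang (2020), and Chiang et al. (2023).
- Correcting the bias of a bias correction is the principle of the iterated bootstrap (Hall and Martin, 1988). Théberge (2017) obtains unbiased survey weights by inverting a design-expected matrix.
- Section 4 uses the randomized Kaczmarz contraction of Strohmer and Vershynin (2009). The lower bound uses the familiar coupon-collector design.
- Appendix C follows Song in using swap inequalities. Its self-bounding step is in the spirit of Gloria and Otto (2011).

## 2 Setup and background

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\mathbf 1$ for the all-ones vector, $e_k$ for a coordinate vector, and $\bar u_S$ for the mean of $u$ over $S\subseteq[n]$. Functions act on symmetric matrices through their eigenvalues. An SRS is a uniformly random subset of $[n]$ of a given size.

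### 2.1 Average treatment effect estimation

The potential outcomes are $y^{(1)},y^{(0)}\in\mathbb R^n$, with means $\mu_1,\mu_0$, and the target is $\tau=\mu_1-\mu_0$. The treated set $S_1$ is an SRS of size $n_1$, and its complement $S_0$ has size $n_0$. We observe $y^{(\alpha)}$ on $S_\alpha$. Throughout,
$$n_1/n\to\rho\in(0,1),\qquad \Lambda:=-\log\max\{\rho,1-\rho\}.$$
When discussing one arm, we drop $\alpha$ and write $m=|S|$ and $\varrho=m/n$.

### 2.2 Regression adjustment

Normalize the covariate matrix $X\in\mathbb R^{n\times p}$ so that $\mathbf 1^\top X=0$ and $X^\top X=nI$. Then $Z=n^{-1/2}[\mathbf 1,X]$ has orthonormal columns. Its rows $z_i^\top$ define the leverages $h_i=\|z_i\|^2\in[1/n,1]$ and their maximum $\kappa$.

The population fit is $y=\mu\mathbf 1+X\beta+r$ with $Z^\top r=0$. The residual and outcome variances are
$$\mathcal E=\max_\alpha n^{-1}\|r^{(\alpha)}\|^2,\qquad V=\max_\alpha n^{-1}\|y^{(\alpha)}-\mu_\alpha\mathbf 1\|^2.$$

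Let $D_S$ be the diagonal indicator matrix of $S$, and put $A_S=Z^\top D_SZ$, so that $0\preceq A_S\preceq I$. When $A_S$ is invertible, define
$$L_S=ZA_S^{-1}Z^\top,\qquad M_S=D_S-D_SL_SD_S.$$
The OLS estimate of $\mu$ is $\hat\mu_{\rm OLS}=n^{-1}\mathbf 1^\top L_SD_Sy$, and the in-sample residuals are $\hat r=M_Sy=M_Sr$.

For an SRS of size $k$ and vectors $a_i$ with mean $\bar a$, we repeatedly use
$$\mathbb E\Big\|\sum_i\big(\mathbb I\{i\in S\}-\tfrac kn\big)a_i\Big\|^2=\frac{k(n-k)}{n(n-1)}\sum_i\|a_i-\bar a\|^2\le\sum_i\|a_i\|^2.\tag{1}$$
In particular, $\mathbb E\|Z^\top(D_S-\frac knI)u\|^2\le\sum_ih_iu_i^2$ for every $u\in\mathbb R^n$.

### 2.3 Asymptotics of Neumann-corrected adjustment

Put $\hat\tau^{\rm res}=\bar r^{(1)}_{S_1}-\bar r^{(0)}_{S_0}$. An estimator has the oracle property if $\hat\tau-\tau=\hat\tau^{\rm res}+o_P(n^{-1/2})$.

Let $\bar x$ and $\Sigma$ be the covariate mean and covariance in one arm, with divisor $m$. Set $\Delta=I-\Sigma$ and $u=m^{-1}\sum_{i\in S}(x_i-\bar x)r_i$. Then
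$$\hat\mu_{\rm OLS}-\mu=\bar r_S-\mathsf R,\qquad \mathsf R=\bar x^\top\Sigma^{-1}u.$$
Song expands $\mathsf R$ into the terms $\mathsf R^{[j]}=\bar x^\top\Delta^ju$. Proposition 1 of that paper gives
$$\mathbb E\mathsf R^{[j]}=n^{-1}r^\top\xi^{[j]},\qquad \xi^{[j]}_i=\mathbb E[\bar x^\top\Delta^j(x_i-\bar x)\mid i\in S].\tag{2}$$
Song's estimator $\hat\tau^{[d]}_{\rm OLS}$ is the difference between arms of
$$\hat\mu(\xi)=\hat\mu_{\rm OLS}+\frac1m\sum_{i\in S}\xi_i\hat r_i,\tag{3}$$
with $\xi=\sum_{j\le d}\xi^{[j]}$. The oracle property is stated for it when $\kappa\lesssim p/n$ and $p^{d+3}(\log p)^{d+1}=o(n^{d+2})$.

**Proposition 1 (A barrier at $n^{3/4}$).** Fix $\gamma\in(3/4,1)$. There is a sequence of populations with $n_1=n/2$, $p=n^{\gamma+o(1)}$, $\kappa=(2p+1)/n$ and bounded residuals such that, for every fixed $d\ge2$,
$$\hat\tau^{[d]}_{\rm OLS}-\tau=-(p/n)^2\{1+o_P(1)\}.$$
In particular, $\sqrt n(\hat\tau^{[d]}_{\rm OLS}-\tau)\to-\infty$ in probability.

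The proof is in Appendix D. Any $\gamma\in(3/4,(d+2)/(d+3))$ contradicts Theorems 3 and 4 and Corollary 5 in the November 2025 version of Song's paper. The argument there applies Chebyshev's inequality to the error in the estimated corrections without controlling its mean.

**Gaps and motivation.** There are two obstacles.

- *Shrinkage of residuals.* The correction (3) uses $\hat r$ in place of $r$. This creates a bias of order $\kappa^2$, which further terms $\xi^{[j]}$ do not remove.
- *Singular arms.* Once $\kappa\log p$ is large, an arm may contain no information about some covariate directions.

## 3 Method: Two Neumann corrections

Both constructions use a fixed spectral floor $c>0$, specified in Section 5.1.

### 3.1 Fixed weights: Undoing the shrinkage

Let $\mathcal G=\{S:A_S\succeq cI\}$, and define
$$b=\mathbf 1-\mathbb E[D_SL_S\mathbf 1\mid\mathcal G],\qquad K=\varrho^{-1}\mathbb E[M_S\mid\mathcal G],\qquad B=I-ZZ^\top-K.$$
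These depend only on $X$ and $m$. They satisfy $Z^\top b=0$ and $KZ=BZ=0$. From (3),
$$\mathbb E[\hat\mu(\xi)-\mu\mid\mathcal G]=n^{-1}(K\xi-b)^\top y.$$
Song's series approximates $b$, whereas unbiasedness requires $K\xi=b$. We therefore expand the inverse of $K$.

**Definition 3.1.** For $d\in\{0,1,\dots,\infty\}$, the *resummed weights* are $\xi^{(d)}=\sum_{j=0}^dB^jb$. The estimator $\tilde\tau^{(d)}$ is the difference between arms of $\hat\mu(\xi^{(d)})$. It is defined arbitrarily if an arm lies outside $\mathcal G$.

Here $d$ counts terms of the new series. Unlike Song's weights, $b$ and $B$ are expectations of rational functions. They can be approximated by simulating assignments, before any outcome is seen.

### 3.2 Leave-one-out weights: Allowing singular arms

We expand $A_S^{-1}$ around the matrix whose eigenvalues are floored at $c$. For finite $d\ge0$, let
$$f(x)=\frac1{x\vee c}\sum_{j=0}^d\Big(1-\frac{x}{x\vee c}\Big)^j,\qquad g(x)=1-xf(x)=(1-x/c)_+^{d+1}.$$
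Thus $f(x)=1/x$ for $x\ge c$, and the *Neumann tail* $g$ vanishes there. A training set $U$ gives the predictions
$$\hat y(U)=\bar y_U\mathbf 1+Zf(A_U)Z^\top D_U(y-\bar y_U\mathbf 1).$$

**Definition 3.2.** With $U_i=S\setminus\{i\}$, let
$$\hat\mu^\star=\frac1{mn}\sum_{i\in S}\Big[\sum_{j\in U_i}y_j+\sum_{j\notin U_i}\hat y_j(U_i)+(n-m+1)\{y_i-\hat y_i(U_i)\}\Big],$$
and set $\hat\tau^\star=\hat\mu^\star_1-\hat\mu^\star_0$.

When $A_S\succeq(c+\kappa)I$, every $\hat y(U_i)$ is an OLS fit. The leave-one-out formula then gives $\hat\mu^\star$ the form (3), with
$$\xi_i=\frac{n-m+1-(L_S\mathbf 1)_i}{n\{1-(L_S)_{ii}\}}.$$

## 4 Design expectation of the Neumann tail

The tail acts only on eigenvectors of $A_S$ with small eigenvalues. Such eigenvectors may exist in almost every sample, but any fixed vector has little mass on them. Put $\bar\kappa=\max\{\kappa,n^{-1/2}\}$.

**Proposition 2.** For each $\lambda\in(0,\Lambda)$ there is $c_\lambda\in(0,\frac14\min\{\rho,1-\rho\}]$, depending only on $\lambda$ and $\rho$, with the following property. For all large $n$, every $X$, and an SRS $S$ of size $k\in\{n_\alpha-1,n_\alpha\}$,
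$$\mathbb E\,\mathbb I_{[0,2c_\lambda]}(A_S)\preceq3e^{-\lambda/\bar\kappa}I.\tag{4}$$
Consequently, on taking the trace,
$$\Pr(A_S\not\succeq2c_\lambda I)\le3(p+1)e^{-\lambda/\bar\kappa}.\tag{5}$$

*Proof.* Let $\rho'=\lim k/n$, so that $-\log(1-\rho')\ge\Lambda$. Put $\delta=(\Lambda-\lambda)/3$. Choose an integer $L_0$ such that, for both arms,
$$-\log(1-\rho'+2e^{-L_0})>\Lambda-\delta,$$
and let $N=L_0k$.

*Step 1. A Kaczmarz representation.* Given $S$, draw $I_1,\dots,I_N$ independently and uniformly from $S$. Starting from a fixed unit vector $u_0$, set
$$u_t=(I-z_{I_t}z_{I_t}^\top/\bar\kappa)u_{t-1}.$$
Since $\|z_i\|^2\le\bar\kappa$,
$$\|u_t\|^2\le\|u_{t-1}\|^2-(z_{I_t}^\top u_{t-1})^2/\bar\kappa.$$
Also $\mathbb E[u_N\mid S]=(I-A_S/(k\bar\kappa))^Nu_0$, so Jensen's inequality gives
$$\mathbb E\,u_0^\top\big(I-A_S/(k\bar\kappa)\big)^{2N}u_0\le\mathbb E\|u_N\|^2.\tag{6}$$

*Step 2. Revealing the sample gradually.* Let $\mathcal F_t=\sigma(I_1,\dots,I_t)$, and let $J_t$ be the number of distinct indices drawn so far. Given $\mathcal F_t$, the set $S$ is uniform among the $k$-sets containing those indices. The next draw equals any given old index with probability $1/k$, and any given new index with probability
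$$q_t=\frac{k-J_t}{k(n-J_t)}\le\frac1k.$$
Every index in $[n]$ therefore has probability at least $q_t$. Because $\sum_iz_iz_i^\top=I$,
$$\mathbb E[\|u_{t+1}\|^2\mid\mathcal F_t]\le e^{-q_t/\bar\kappa}\|u_t\|^2.$$
Hence $\|u_t\|^2\exp(\bar\kappa^{-1}\sum_{s<t}q_s)$ is a supermartingale.

*Step 3. The accumulated rate.* Let
$$W_t=\sum_{j=0}^{J_t-1}\frac1{n-j}\ \ge\ \log\frac{n+1}{n+1-J_t}.$$
Its increments lie in $[0,1/(n-k)]$ and have conditional means $q_t$. Azuma's inequality gives $\Pr(W_N-\sum_{t<N}q_t>\delta)\le e^{-c'n}$ for some $c'>0$.

Since $\mathbb E(k-J_N)\le ne^{-L_0}$, the bounded-differences inequality gives $\Pr(k-J_N>2ne^{-L_0})\le e^{-c'n}$, after decreasing $c'$. Outside these two events, $\sum_{t<N}q_t\ge\Lambda-2\delta$ for large $n$. Step 2 and $\|u_N\|\le1$ now yield
$$\mathbb E\|u_N\|^2\le e^{-(\Lambda-2\delta)/\bar\kappa}+2e^{-c'n}\le3e^{-(\Lambda-2\delta)/\bar\kappa},$$
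where the last inequality uses $1/\bar\kappa\le\sqrt n$.

*Step 4. Conclusion.* Take $c_\lambda=\min\{\delta/(8L_0),\rho/4,(1-\rho)/4\}$. For large $n$ and $0\le x\le2c_\lambda$,
$$(1-x/(k\bar\kappa))^{2N}\ge e^{-4L_0x/\bar\kappa}\ge e^{-\delta/\bar\kappa}.$$
Substituting in (6) proves (4). ∎

## 5 Main results: The range of the oracle property

### 5.1 Assumptions

Fix $\lambda\in(0,\Lambda)$ and a floor $c\in(0,c_\lambda]$. Constants $C$ depend only on $\rho,\lambda,c$ and, for $\hat\tau^\star$, on $d$. Put
$$\lambda_d=\frac{2d+1}{2d+2}\,\lambda.$$
Suitable choices of $\lambda$ and $d$ bring $\lambda_d$ arbitrarily close to $\Lambda$. The limit theorems use an equivalent form of Song's condition on the residuals.

**Assumption 1 (Residual regularity).** For each arm, $n^{-1}\|r^{(\alpha)}\|^2\to v_\alpha\in(0,\infty)$ and $\max_i|r_i^{(\alpha)}|=o(\sqrt n)$. Moreover, $n^{-1}\|r^{(1)}-r^{(0)}\|^2\to v_\tau$.

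Under this assumption, Hájek's (1960) theorem gives
$$\sqrt n\,\hat\tau^{\rm res}\Rightarrow\mathcal N(0,\sigma^2_{\rm res}),\qquad\sigma^2_{\rm res}=\frac{v_1}\rho+\frac{v_0}{1-\rho}-v_\tau.\tag{7}$$
We also use the leverage-weighted moments
$$\mathsf H_r=\max_\alpha\frac1n\sum_ih_i(r_i^{(\alpha)})^2\le\kappa\mathcal E,\qquad\mathsf H_y=\max_\alpha\frac1n\sum_ih_i(y_i^{(\alpha)}-\mu_\alpha)^2.$$

### 5.2 Main results for the corrected estimators

**Theorem 3 (Unbiasedness and rate of convergence).** For all large $n$, every $X$ and all potential outcomes, $\mathbb E\hat\tau^\star=\tau$ and
$$\hat\tau^\star-\tau=\hat\tau^{\rm res}+\mathsf F+\mathsf T,$$
where
$$n\,\mathbb E\mathsf F^2\le C\mathsf H_r,\qquad n\,\mathbb E\mathsf T^2\le C\min\big\{Ve^{-\lambda_d/\bar\kappa},\ \mathsf H_r+\mathsf H_y\big\}.$$
The term $\mathsf T$ vanishes when $A_{S_\alpha}\succeq(c+\kappa)I$ in both arms. In particular, if $\kappa\le c$, then $\Pr(\mathsf T\ne0)\le6(p+1)e^{-\lambda/\bar\kappa}$.

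**Theorem 4 (Asymptotic normality).** Suppose that Assumption 1 and at least one of the following conditions hold:

- (a) $\kappa\to0$ and $\limsup\kappa\log\min\{p,V\}<\lambda_d$;
- (b) $\kappa\to0$ and $\Pr(A_{S_\alpha}\succeq2cI)\to1$ in both arms;
- (c) $\mathsf H_r+\mathsf H_y\to0$.

Then $\hat\tau^\star$ has the oracle property, and $\sqrt n(\hat\tau^\star-\tau)\Rightarrow\mathcal N(0,\sigma^2_{\rm res})$. Moreover,
$$\hat\sigma^2:=\sum_\alpha\frac n{n_\alpha^2}\sum_{i\in S_\alpha}\big\{y^{(\alpha)}_i-\hat y^{(\alpha)}_i(S_\alpha\setminus\{i\})\big\}^2\ \xrightarrow{P}\ \sigma^2_{\rm res}+v_\tau,$$
so Wald intervals based on $\hat\sigma/\sqrt n$ have at least nominal asymptotic coverage.

*Proof.* In each case $\mathsf H_r\to0$, so $\mathsf F=o_P(n^{-1/2})$. Under (b) or (c), Theorem 3 gives the same for $\mathsf T$. Under (a), for fixed $t>0$,
$$\Pr(\sqrt n|\mathsf T|>t)\le C\min\{p,V/t^2\}\,e^{-\lambda_d/\bar\kappa}.$$
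This tends to zero by (a) where $\bar\kappa=\kappa$, and by $p<n$ where $\bar\kappa=n^{-1/2}$. Now apply (7). The limit of $\hat\sigma^2$ is proved in Appendix A.2, Step 4. ∎

*Remark 5.1.* Condition (b) allows every $p=o(n)$ and arbitrary $V$ for well-conditioned designs with $\kappa\lesssim p/n$. Condition (c) needs no bound on $\kappa$. Since $\sum_ih_i=p+1$, it holds whenever $p=o(n)$ and the squared residuals and squared centered outcomes are uniformly integrable. That case essentially recovers Theorem 1 of Lu, Yang and Wang (2025), who need the tail condition only for the outcomes.

**Theorem 5 (Sharpness).** Let $\ell\ge2$ and $p$ be integer sequences with $(p+1)\ell\le n$. Let $V_n$ satisfy
$$\min\{p,V_n\}\to\infty,\qquad\liminf\ \ell^{-1}\log\min\{p,V_n\}>\Lambda.$$
There are covariates with $\kappa=1/\ell$ for which the following holds. For every sequence of estimators $\hat\tau$, some potential outcomes satisfy Assumption 1 and $V\le V_n$, and yet $\sqrt n|\hat\tau-\tau|\to\infty$ in probability.

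**Theorem 6 (Fixed weights).** Suppose $\kappa\log n\to0$. For large $n$, $\|B\|\le C\kappa$ and $\|b\|\le C\kappa\sqrt n$, so $\xi^{(\infty)}$ is well defined. For any sequence of degrees $d\in\{0,1,\dots,\infty\}$ and any potential outcomes,
$$\tilde\tau^{(d)}-\tau=\hat\tau^{\rm res}+O_P\Big(\sqrt{\mathcal E}\,\big\{\sqrt{\kappa/n}+(C\kappa)^{d+2}\big\}\Big).$$

Combining this with (7) gives a direct replacement for Song's growth condition.

**Corollary 7 ($p$-scaling under diffuse leverage).** Suppose that Assumption 1 holds and $\kappa\lesssim p/n$. Then $\sqrt n(\tilde\tau^{(d)}-\tau)\Rightarrow\mathcal N(0,\sigma^2_{\rm res})$ in either of two cases:

- $d$ is fixed and $p^{2d+4}=o(n^{2d+3})$;
- $d\ge\log n$ and $p=o(n/\log n)$.

**Example 1.** Take $\rho=1/2$ and equal leverages, so that $\Lambda=\log2$ and $\kappa\sim p/n$. With $V$ unrestricted, the threshold in Theorems 4 and 5 is $p\sim n/\log_2n$.

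At $p\sim n/\sqrt{\log n}$, arm-wise OLS may not exist, and the condition $\kappa V\to0$ permits only $V=o(\sqrt{\log n})$. Theorem 4 permits $V=2^{(1-\epsilon)\sqrt{\log n}}$. By Theorem 5, no estimator handles $V=2^{(1+\epsilon)\sqrt{\log n}}$ on all such designs.

### 5.3 Proof sketch of Theorem 3

The estimation error is a centered leave-one-out average of the prediction errors $y-\hat y(U)$. These consist of the residual $r$, the noise from fitting $r$, and a Neumann tail carrying $X\beta$. The first part gives $\hat\tau^{\rm res}$ exactly. The other two are small in mean square, by (1) and (4).

Leave-one-out averaging inflates the second moment of a degree-$k$ polynomial in the assignment by a factor of at most $O(k)$. Polynomial approximation transfers this bound to $f$ and $g$. A higher Neumann degree makes $g$ smoother, which accounts for the factor $(2d+1)/(2d+2)$. Appendix A gives the full proof.

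## 6 Conclusion

For small leverage, the worst-case range of the oracle property is determined by whether $\kappa\log\min\{p,V\}$ lies below or above $\Lambda$. Fixed Neumann weights cover $\kappa\log n\to0$ once they account for the shrinkage of residuals. A floored leave-one-out correction covers the whole range below $\Lambda$.

Several questions remain. We have not treated the boundary itself, and we do not know whether fixed weights attain the sharp constant. Theorem 3 holds for $p\asymp n$, but we prove no limit law there. The constants, including the floor $c_\lambda$, are not optimized, and we report no simulations.

# Supplementary Material

Appendix A proves Theorem 3 and the variance limit in Theorem 4. Appendices B, C and D prove Theorem 5, Theorem 6 and Proposition 1, respectively.

## A Deferred proof of Theorem 3

### A.1 Helper lemmas: Leave-one-out averages

Let $U$ be an SRS of size $m-1$, let $\iota$ be uniform on its complement, and let $S=U\cup\{\iota\}$. Then $S$ is an SRS of size $m$, and $\iota$ is uniform on $S$ given $S$. For a function $a(U)\in\mathbb R^n$, define
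$$\Psi a(S)=(n-m+1)\,\mathbb E\big[a_\iota(U)-\mathbb E\{a_\iota(U)\mid U\}\ \big|\ S\big].$$
Clearly $\mathbb E\Psi a=0$. Explicitly,
$$\Psi a(S)=\frac1m\sum_{i\in S}\Big[(n-m)\,a_i(U_i)-\sum_{j\notin S}a_j(U_i)\Big].\tag{8}$$
A function of a set has *degree at most $k$* if its coordinates are polynomials of degree at most $k$ in the membership indicators.

**Lemma A.1.** If $a$ has degree at most $k$, then $\mathbb E(\Psi a)^2\le(k+2)\frac{n+1}m\,\mathbb E\|a\|^2$.

*Proof.* Let $PG=\mathbb E[\mathbb E(G\mid U)\mid S]$, a self-adjoint operator on functions of $S$. We recall the classical computation of its spectrum. For $|J|=j\le m$, let $\chi_J=\mathbb I\{J\subseteq S\}$. Then
$$P\chi_J=\Big(1-\frac jm+\frac j{m(n-m+1)}\Big)\chi_J+\frac{m-j+1}{m(n-m+1)}\,\mathbb I\{|J\cap S|=j-1\}.$$
The last indicator equals $\sum_{i\in J}\chi_{J\setminus\{i\}}-j\chi_J$. Hence $P\chi_J-\nu_j\chi_J$ has degree below $j$, where
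$$\nu_j=\Big(1-\frac jm\Big)\Big(1-\frac j{n-m+1}\Big),\qquad1-\nu_j\le\frac{j(n+1)}{m(n-m+1)}.$$
So $P$ preserves the functions of degree at most $k+2$, and its eigenvalues there are among the $\nu_j$ with $j\le k+2$.

By (8), $G=\Psi a$ has degree at most $k+2$. Therefore
$$\mathbb E\{G-\mathbb E(G\mid U)\}^2=\mathbb E[G(I-P)G]\le\frac{(k+2)(n+1)}{m(n-m+1)}\,\mathbb EG^2.$$
The definition of $\Psi$ also gives
$$\mathbb EG^2=(n-m+1)\,\mathbb E[a_\iota(U)\{G-\mathbb E(G\mid U)\}].$$
Now apply the Cauchy–Schwarz inequality together with
$$\mathbb Ea_\iota(U)^2\le\mathbb E\|a\|^2/(n-m+1).\qquad∎\tag{9}$$

We use Jackson's theorem in the following form (DeVore and Lorentz, 1993). Let $s\ge1$ be an integer, and let $\phi$ have a Lipschitz derivative of order $s-1$ on $[0,1]$. For each $k\ge1$, some polynomial of degree below $k$ is uniformly within $C_\phi k^{-s}$ of $\phi$. Here $C_\phi$ depends only on $s$, on bounds for $\phi,\dots,\phi^{(s-1)}$, and on that Lipschitz constant.

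**Lemma A.2.** Let $\phi$ be as above, and let $a(U)=Z\phi(A_U)\zeta(U)$, where $\zeta$ has degree at most one. If $\mathbb E\|\zeta\|^2\le W$ and $\mathbb E\|a\|^2\le\omega W$ with $0<\omega\le1$, then
$$\mathbb E\|a\|^2+\mathbb E(\Psi a)^2\le C_\phi W\omega^{1-1/(2s)}.$$
In particular, for Lipschitz $\phi$ the left side is at most $C_\phi\mathbb E\|\zeta\|^2$.

*Proof.* Let $\Pi_k$ be the $L^2$ projection onto functions of degree at most $k$. The entries of $A_U$ have degree one, and its spectrum lies in $[0,1]$. Jackson's theorem therefore gives
$$\|a-\Pi_ka\|_{L^2}\le C_\phi\sqrt W\min\{\sqrt\omega,k^{-s}\}.$$
Apply Lemma A.1 to each term of the finite sum $a=\Pi_1a+\sum_{j\ge0}(\Pi_{2^{j+1}}-\Pi_{2^j})a$. This yields
$$\|\Psi a\|_{L^2}\le C_\phi\sqrt W\sum_{j\ge0}2^{j/2}\min\{\sqrt\omega,2^{-js}\}\le C_\phi\sqrt W\,\omega^{1/2-1/(4s)},$$
where we split the sum at $2^j=\omega^{-1/(2s)}$. For the last claim, take $s=\omega=1$ and $W=(1\vee\|\phi\|_\infty^2)\,\mathbb E\|\zeta\|^2$. ∎

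### A.2 Completing the proof

**Step 1. Decomposition.** Definition 3.2 says that $n(\hat\mu^\star-\mu)=\Psi(y-\hat y)$, which proves unbiasedness. Put $\theta=Z^\top X\beta$ and $t_U=\sqrt n(\bar y_U-\mu)$. Then $y-\bar y_U\mathbf 1=r+Z(\theta-t_Ue_1)$, so
$$y-\hat y(U)=r-a^{(1)}+a^{(2)}-a^{(3)},$$
where
$$a^{(1)}=Zf(A_U)Z^\top D_Ur,\qquad a^{(2)}=Zg(A_U)\theta,\qquad a^{(3)}=t_UZg(A_U)e_1.$$
Since $\mathbf 1^\top r=0$, (8) gives $\Psi r=n\bar r_S$. Let $\mathsf F$ and $\mathsf T$ be the differences between arms of $-n^{-1}\Psi a^{(1)}$ and $n^{-1}\Psi(a^{(2)}-a^{(3)})$, respectively.

**Step 2. The fitting noise.** The function $f$ is Lipschitz. By (1) and $Z^\top r=0$, we have $\mathbb E\|Z^\top D_Ur\|^2\le n\mathsf H_r$. Lemma A.2 gives $n\mathbb E\mathsf F^2\le C\mathsf H_r$.

**Step 3. The tail.** For every $U$, we have $\|\theta\|^2\le nV$ and $t_U^2\le n^2V/(m-1)$. Since $g^2\le\mathbb I_{[0,c]}$, (4) gives
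$$\mathbb E\|a^{(2)}\|^2+\mathbb E\|a^{(3)}\|^2\le CnVe^{-\lambda/\bar\kappa}.$$
The $d$-th derivative of $g$ is Lipschitz. Lemma A.2 with $s=d+1$, $W=CnV$ and $\omega=e^{-\lambda/\bar\kappa}$ gives $n\mathbb E\mathsf T^2\le CVe^{-\lambda_d/\bar\kappa}$.

For the other bound, let $\varrho'=(m-1)/n$, which exceeds $2c$ for large $n$. Define $\tilde g(x)=g(x)/(x-\varrho')$ on $[0,c]$ and $\tilde g=0$ elsewhere. This function is bounded and Lipschitz, uniformly in $n$, and
$$a^{(2)}=Z\tilde g(A_U)Z^\top(D_U-\varrho'I)X\beta.$$
By (1),
$$\mathbb E\|Z^\top(D_U-\varrho'I)X\beta\|^2\le2n(\mathsf H_r+\mathsf H_y).$$
By (1) and $h_i\ge1/n$, also $\mathbb Et_U^2\le CV\le Cn\mathsf H_y$. Lemma A.2 now gives $n\mathbb E\mathsf T^2\le C(\mathsf H_r+\mathsf H_y)$.

Finally, $A_S\succeq(c+\kappa)I$ implies $g(A_{U_i})=0$ for every $i\in S$. The bound on $\Pr(\mathsf T\ne0)$ follows from (5). This proves Theorem 3.

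**Step 4. The variance estimator in Theorem 4.** Let $Q_j=m^{-1}\sum_{i\in S}a_i^{(j)}(U_i)^2$. By (9), $\mathbb EQ_j\le Cn^{-1}\mathbb E\|a^{(j)}\|^2$. Hence $\mathbb EQ_1$ obeys the bound proved for $n\mathbb E\mathsf F^2$, while $\mathbb EQ_2$ and $\mathbb EQ_3$ obey the bound for $n\mathbb E\mathsf T^2$. In addition, $Q_2=Q_3=0$ when $A_S\succeq(c+\kappa)I$.

The argument given after Theorem 4 therefore shows that $Q_j\to0$ in probability in each of the three cases. By (1) and Assumption 1, $m^{-1}\sum_{i\in S}r_i^2$ has variance at most $m^{-2}\sum_ir_i^4\to0$, so it converges in probability to $v_\alpha$. The triangle inequality completes the proof. ∎

## B Deferred proof of Theorem 5

By symmetry, assume $\rho\le1/2$. Partition the units into strata $\mathcal B_1,\dots,\mathcal B_p$ of size $\ell$ and one further stratum of size at least $\ell$. Choose $X$ so that $Z$ spans the stratum indicators. Then $\kappa=1/\ell$.

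Take $r$ with zero sum in every stratum, $\|r\|^2=n$ and $\max_i|r_i|\le2$. Such a vector is obtained by rescaling balanced signs, with one zero in each stratum of odd size. For independent uniform signs $s_1,\dots,s_p$, let
$$y^{(0)}=r,\qquad y^{(1)}=r+a\sum_{k=1}^ps_k\mathbf 1_{\mathcal B_k},\qquad a^2=\frac{n(V_n-1)}{p\ell}.$$
For every choice of signs, Assumption 1 holds, $V\le V_n$, and $\tau=(a\ell/n)\sum_ks_k$.

Since $\ell/n\to0$, a given $\mathcal B_k$ contains no treated unit with probability
$$\pi=\prod_{j=0}^{\ell-1}\Big(1-\frac{n_1}{n-j}\Big)=e^{-\ell(\Lambda+o(1))}.$$
The hypothesis gives $\pi p\to\infty$ and $\pi V_n\to\infty$.

Let $N$ count these untreated strata. Two given strata are both untreated with probability at most $\pi^2$, so $\operatorname{Var}N\le\mathbb EN=\pi p$. Thus $\Pr(N\ge\pi p/2)\to1$.

Given the data, the signs of the untreated strata remain independent and uniform. Their sum takes any one value with probability at most $N^{-1/2}$. Averaging over signs and assignments,
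$$\Pr(\sqrt n|\hat\tau-\tau|\le t)\le o(1)+\frac{C}{\sqrt{\pi p}}\Big(1+\frac{t\sqrt n}{a\ell}\Big)\le o(1)+\frac{Ct}{\sqrt{\pi V_n}}.$$
This tends to zero for $t=(\pi V_n)^{1/4}\to\infty$. For each $n$, some fixed sign vector has probability at most this average. ∎

## C Deferred proof of Theorem 6

### C.1 Helper lemma: Swap concentration with an exceptional set

For a function $F$ of an SRS $S$, put
$$\Gamma F(S)=\frac1n\sum_{i\in S,\,j\notin S}\big(F(S)-F(S\cup\{j\}\setminus\{i\})\big)_+^2.$$
We use two known inequalities:
$$\operatorname{Var}F\le\mathbb E\,\Gamma F,\qquad\operatorname{Ent}(e^F)\le C_0\,\mathbb E[e^F\Gamma F].\tag{10}$$
Here $\operatorname{Ent}Y=\mathbb E[Y\log Y]-\mathbb EY\log\mathbb EY$, and $C_0$ is universal. The first is the Poincaré inequality on the Johnson graph (Song, 2025, Lemma D.1). The second is the one-sided form of its modified logarithmic Sobolev inequality (Gao and Quastel, 2003; Bobkov and Tetali, 2006).

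Call an event *negligible* if its probability is $O(n^{-q})$ for every $q$.

**Lemma C.1.** Suppose $\Gamma F\le\sigma^2$ outside a negligible event, where $\sigma>0$. There is a universal $C_1$ such that, for each fixed $q\ge1$ and all large $n$,
$$\Pr\big(F\ge\operatorname{med}F+C_1\sigma\sqrt{q\log n}\big)\le n^{-q}.$$

*Proof.* Put $s^2=q\log n$, $t=C_1\sigma s$ and $G=\min\{(F-\operatorname{med}F)_+,t\}$. Then $\Gamma G\le\min\{\Gamma F,nt^2\}$. Let $\pi$ be the probability of the exceptional event. For $0\le\theta\le2s^2/t$ and large $n$,
$$\operatorname{Ent}(e^{\theta G})\le C_0\theta^2\big(\sigma^2\mathbb Ee^{\theta G}+nt^2n^{2q}\pi\big)\le2C_0\theta^2\sigma^2\,\mathbb Ee^{\theta G}.$$
Herbst's argument gives $\log\mathbb Ee^{\theta(G-\mathbb EG)}\le2C_0\theta^2\sigma^2$ on this interval. In particular, $\operatorname{Var}G\le4C_0\sigma^2$. Since $\Pr(G=0)\ge1/2$, it follows that $\mathbb EG\le\sqrt{8C_0}\,\sigma$.

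Markov's inequality at $\theta=2s^2/t$ gives
$$\Pr(G=t)\le\exp\big(-2s^2+2s\sqrt{8C_0}/C_1+8C_0s^2/C_1^2\big),$$
which is at most $e^{-s^2}$ for $C_1$ large enough. ∎

### C.2 Completing the proof

We work in one arm and write $D=D_S$ and $L=L_S$. By (5) and $\kappa\log n\to0$, the complement of $\mathcal G^+=\{A_S\succeq2cI\}$ is negligible. On $\mathcal G$,
$$\|L\|\le1/c,\qquad|L_{kl}|\le\kappa/c,\qquad\sum_lL_{kl}^2\le\kappa/c^2.\tag{11}$$
Since $\kappa\ge1/n$, a negligible probability times any power of $n$ is $o(\kappa)$.

**Step 1. Convergence of the series.** Let $Z^\top u=0$. By (1), $\mathbb E\|Z^\top Du\|^2\le\kappa\|u\|^2$. We have
$$u^\top Bu=\big\{\|u\|^2-\varrho^{-1}\mathbb E[u^\top Du\mid\mathcal G]\big\}+\varrho^{-1}\mathbb E[u^\top DLDu\mid\mathcal G].$$
The term in braces would vanish without the conditioning, so it is $o(\kappa)\|u\|^2$. The last term lies in $[0,C\kappa\|u\|^2]$. As $B$ is symmetric and $BZ=0$, we obtain $\|B\|\le C\kappa$.

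Since $LD\mathbf 1=\mathbf 1$,
$$\varrho\,b^\top u=\mathbb E[\mathbf 1^\top(D-\varrho I)LDu\mid\mathcal G]-\mathbb E[\mathbf 1^\top Du\mid\mathcal G].$$
By Cauchy–Schwarz and (1), the first term has absolute value at most $C\kappa\sqrt n\|u\|$. The second is $o(\kappa)\|u\|$, because $\mathbb E\mathbf 1^\top Du=0$. Hence $\|b\|\le C\kappa\sqrt n$.

Thus $\xi=\xi^{(\infty)}$ exists and solves $K\xi=b$. On $\mathcal G$,
$$|\hat\mu(\xi^{(d)})-\hat\mu(\xi)|\le m^{-1}\|\xi^{(d)}-\xi\|\,\|r\|\le(C\kappa)^{d+2}\sqrt{\mathcal E}.$$
It remains to treat $d=\infty$.

**Step 2. A swap identity.** Define
$$w=\xi/\varrho+L(\mathbf 1-D\xi/\varrho)\quad\text{on }\mathcal G,\qquad w=0\quad\text{elsewhere}.$$
Then $\|w\|\le C\sqrt n$. On $\mathcal G$ we have $n\hat\mu(\xi)=w^\top Dy$ and $Z^\top Dw=Z^\top\mathbf 1$. The equation $K\xi=b$ gives
$$\mathbb E[Dw]=\Pr(\mathcal G)\,\mathbf 1.\tag{12}$$

Take $S\in\mathcal G^+$, and let primes refer to $S'=S\cup\{j\}\setminus\{i\}$. For large $n$ we have $\kappa\le c/4$, so $S'\in\mathcal G$. The vector $w'-w$ lies in the column space of $Z$, on which $LD$ is the identity. Also $Z^\top D(w'-w)=-Z^\top(D'-D)w'$. Therefore
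$$w'-w=L(w_i'e_i-w_j'e_j).\tag{13}$$
By (11), $\|w'-w\|_\infty\le(2\kappa/c)\|w'\|_\infty$. So $\|w\|_\infty$ and $\|w'\|_\infty$ are within a factor of two of each other. Summing the squared $k$-th coordinate of (13) over all swaps gives
$$\Gamma(\pm w_k)\le C\kappa\|w\|_\infty^2\quad\text{on }\mathcal G^+.\tag{14}$$

**Step 3. The weights are bounded.** Let $N=\max\{1,\|w\|_\infty\}$, and let $N_0$ be a median of $N$. If $N=1$, then $\Gamma\log N=0$. If $S\in\mathcal G^+$ and $N=|w_k|$, then
$$(\log N-\log N')_+\le2|w_k-w_k'|/N.$$
Thus $\Gamma\log N\le C\kappa$ on $\mathcal G^+$. Since $\kappa\log n\to0$, Lemma C.1 shows that $\{N>2N_0\}$ is negligible.

By (14), it follows that $\Gamma(\pm w_k)\le C\kappa N_0^2$ for all $k$ outside one negligible event. Lemma C.1 and a union bound give
$$\max_k|w_k-\operatorname{med}w_k|\le N_0/4$$
outside a negligible event. Comparing with (12) and using $\|w\|\le C\sqrt n$, we obtain $|\operatorname{med}w_k|\le2/\varrho+N_0/4$.

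Hence $N\le2/\varrho+N_0/2$ with probability above one half. Since $N_0$ is a median, this forces $N_0\le4/\varrho$. We conclude that $\|w\|_\infty\le8/\varrho$ outside a negligible event.

Now (10) and (14) give $\operatorname{Var}w_k\le C\kappa$. By (12),
$$|\Pr(\mathcal G)-\varrho\,\mathbb Ew_k|=|\operatorname{Cov}(D_{kk},w_k)|\le C\sqrt\kappa.$$
Therefore
$$\max_k\mathbb E(w_k-1/\varrho)^2\le C\kappa.\tag{15}$$

**Step 4. Conclusion.** Let $F=(w-\mathbf 1/\varrho)^\top Dr$. On $\mathcal G$, it equals $n\{\hat\mu(\xi)-\mu-\bar r_S\}$. By (12), $\mathbb EF=0$. For $S\in\mathcal G^+$, (13) gives
$$F'-F=(w_j'-1/\varrho)r_j-(w_i'-1/\varrho)r_i+w_i'(LDr)_i-w_j'(LDr)_j.$$
Outside a negligible event, every swap has $\|w'\|_\infty\le C$ and $\|w'-w\|_\infty\le C\kappa$. There,
$$\Gamma F\le C\sum_k\{(w_k-1/\varrho)^2+\kappa^2\}r_k^2+C\|Z^\top Dr\|^2.$$
On the negligible event, we use the global bound $|F|\le C\sqrt n\|r\|$. Then (1), (10) and (15) yield $\mathbb EF^2\le C\kappa\|r\|^2$.

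Thus $\hat\mu(\xi)-\mu-\bar r_S=O_P(\sqrt{\kappa\mathcal E/n})$ in each arm. Together with Step 1, this proves the theorem. ∎

## D Deferred proof of Proposition 1

**Step 1. The population.** Take $n=2p\ell$ with $\ell$ even and $p=n^{\gamma+o(1)}$. Put $t=p/n$, so that $n^{-1/2}=o(t^2)$.

Half of the units have $x_i=0$ and $r_i=-1$. The others have $r_i=1$ and form $p$ blocks of size $\ell$. In block $k$, we set $x_i=\pm\sqrt{2p}\,e_k$, with each sign used $\ell/2$ times. Then $X$ is normalized, $Z^\top r=0$ and $\kappa=(2p+1)/n$.

Set $y^{(1)}=2r$ and $y^{(0)}=r$, so that Assumption 1 holds. By linearity, it suffices to show that an arm of size $m=n/2$ with outcome $r$ has error $-t^2\{1+o_P(1)\}$.

**Step 2. The correction.** Permuting the blocks, exchanging the two halves of a block, or permuting units with equal covariates changes $X$ by an orthogonal transformation. The weights in (2) are invariant under such transformations. They are therefore constant on $\{r_i=1\}$ and on $\{r_i=-1\}$. By (2),
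$$\sum_{j\le d}\xi^{[j]}=a_dr+a_d'\mathbf 1,\qquad a_d=\sum_{j\le d}\mathbb E\mathsf R^{[j]},$$
for some scalar $a_d'$. The fitted residuals sum to zero, and $m^{-1}\sum_{i\in S}r_i\hat r_i=1-\bar r_S^2-u^\top\Sigma^{-1}u$. When $\Sigma$ is invertible, the error of the arm is thus
$$\bar r_S+(a_d-\mathsf R)-a_d\big(\bar r_S^2+u^\top\Sigma^{-1}u\big).\tag{16}$$

**Step 3. Concentration of the Neumann terms.** Let $N_k$ be the number of sampled units in block $k$, and $Y_k$ the sum of their signs. Then
$$\bar x_k^2=\frac{2Y_k^2}{p\ell^2},\qquad\Delta=\operatorname{diag}(1-2N_k/\ell)+\bar x\bar x^\top,\qquad u=(1-\bar r_S)\bar x.$$
Put $q_j=\sum_k\bar x_k^2(1-2N_k/\ell)^j$. We have $|q_j|\le2$. A swap alters at most two summands, each by $O(1/n)$ for fixed $j$.

Each $\mathsf R^{[j]}$ is a fixed polynomial in $\bar r_S,q_0,\dots,q_j$, so it too changes by $O(1/n)$ under a swap. By (10),
$$\sum_{j\le d}\mathsf R^{[j]}=a_d+O_P(n^{-1/2}).$$
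Likewise, since (1) gives $\mathbb Eq_0=p/(n-1)$, we have $\|\bar x\|^2=q_0=t\{1+o_P(1)\}$.

**Step 4. Conclusion.** Hoeffding's inequality for sampling without replacement and a union bound over blocks give $\|\Delta\|=O_P(\sqrt{t\log n})$. In particular, Song's envelope assumption holds at its canonical rates. Since $\bar r_S=O_P(n^{-1/2})$, both $\mathsf R$ and $u^\top\Sigma^{-1}u$ equal $t\{1+o_P(1)\}$. For $d\ge2$,
$$\mathsf R-\sum_{j\le d}\mathsf R^{[j]}=O_P\big(t\,(t\log n)^{3/2}\big)=o_P(t^2).$$
Hence $a_d-\mathsf R=o_P(t^2)$, and (16) equals $-t^2\{1+o_P(1)\}$. ∎
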